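# Maximum bias of minimum C-divergence estimators under continuous models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A C-divergence is specified by an exponent $\alpha$ and a disparity generating function $N$. At the model, the influence function of the corresponding estimator depends on $\alpha$ alone. This paper determines what $N$ contributes to the maximum bias under $\epsilon$-contamination, for $\alpha>0$ and regular families of densities on $\mathbb R^d$. When $N(-1)$ is finite and the residual adjustment function has bounded slope on the positive axis, we find the exact slope of the maximum bias curve at zero. It is never below the value predicted by the influence function, and it can be larger. For increasing, strictly concave adjustment functions with nonzero curvature at the origin, and influence functions with nondegenerate maxima, the predicted slope is correct. The next term is then negative and of order $\epsilon^{(d+4)/(d+2)}$ rather than $\epsilon^2$, and we compute its constant. For a normal mean with known covariance we classify the generalized power divergences with $\lambda>-1$; all those with $\lambda\ge0$, $\lambda\neq\alpha$, have breakdown point zero. In that model, for every dimension and every $0<\alpha\le1$, we exhibit C-divergence estimators which have the influence function of the minimum density power divergence estimator and a strictly smaller maximum bias at every level at which the bias of the latter is finite.

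**Keywords** C-divergence · Contamination sensitivity · Density power divergence · Generalized power divergence · Maximum bias

## 1 Introduction

Density-based minimum distance methods control outliers in two ways. The disparities of Lindsay (1994) apply a nonlinear function to the Pearson residual, while the density power divergence (DPD) of Basu et al. (1998) weights each observation by a power $\alpha$ of the model density. The C-divergence family of Maji et al. (2019) combines an arbitrary disparity generating function $N$ with an arbitrary power $\alpha$. These authors show that the influence function and the asymptotic covariance at the model do not involve $N$.

The function $N$ is therefore free of cost to first order, and it is natural to ask what it buys. Once $\alpha$ is fixed, can a choice of $N$ lower the worst-case bias of the minimum DPD estimator (MDPDE), and by how much?

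The available results do not settle this. Following Lindsay (1994), Ghosh et al. (2017) and Maji et al. (2019) study the second-order influence function, which describes one fixed contamination at a time. Breakdown bounds under conditions on the contaminating sequence appear in these two papers and in Roy et al. (2023, 2026), but they do not give the size of the bias before breakdown. The maximum bias of Huber (1964) does measure it. Donoho and Liu (1988) and He and Simpson (1993) bound the maximum bias of estimators that minimize a metric. The latter paper also gives general lower bounds and studies the slope of the curve at zero, called the contamination sensitivity. Beran (1977) observed that the influence curve of the minimum Hellinger distance functional does not describe it uniformly over contaminations. The closest recent work is Welz (2024), which gives upper and lower envelopes for the maximum bias of disparity estimators ($\alpha=0$) in categorical models.

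In this paper we take $\alpha>0$ and continuous models, and obtain exact expansions. Under the regularity and growth conditions of Sect. 3, no choice of $N$ improves on the MDPDE to first order in the contamination level $\epsilon$, and many choices are worse. A suitably concave residual adjustment function does improve on it, at the fractional order $\epsilon^{(d+4)/(d+2)}$. For a normal mean and $\alpha\le1$, certain choices of $N$ retain the improvement over the whole maximum bias curve.

Section 2 fixes the divergences and the bias criterion. Section 3 contains the expansions for general models, and Sect. 4 applies them to the generalized power divergence family. Section 5 gives the comparison at all contamination levels, and Sect. 6 concludes. The proofs are in the Appendix.

Throughout, $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ is a family of positive Lebesgue densities on $\mathbb R^d$, with score $u_\theta=\nabla_\theta\log f_\theta$. The true value $\theta_0$ is interior to $\Theta$, and we write $f=f_{\theta_0}$ and $u=u_{\theta_0}$. The exponent $\alpha$ is strictly positive. The letter $c$ denotes constants which may change from line to line.

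## 2 Background

### 2.1 The C-divergence family

Let $N$ be strictly convex on $[-1,\infty)$, continuous there, and three times continuously differentiable on $(-1,\infty)$, with $N(0)=N'(0)=0$ and $N''(0)=1$. The C-divergence and its residual adjustment function are

$$C(g,f_\theta)=\int N\Big(\frac g{f_\theta}-1\Big)f_\theta^{1+\alpha},\qquad K(\delta)=(1+\delta)N'(\delta)-(1+\alpha)N(\delta).$$

We have $K(0)=0$ and $K'(0)=1$, and the estimating equation is

$$\int K\Big(\frac g{f_\theta}-1\Big)f_\theta^{1+\alpha}u_\theta=0.\tag{1}$$

Three subfamilies will be used.

- The DPD has $K(\delta)=\delta$.
- The S-divergence (Ghosh et al. 2017) with parameter $0<A<1$ has $K(\delta)=\{(1+\delta)^A-1\}/A$. Minimizing it amounts to maximizing $\int g^Af_\theta^B$ when $\int f_\theta^{1+\alpha}$ is free of $\theta$, where $B=1+\alpha-A$.
- The generalized power divergence $\mathrm{GPD}_{\alpha,\lambda}$ of Maji et al. (2019), which we consider for $\lambda>-1$, takes $N$ to be the Cressie–Read function $\xi_\lambda$. Here

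$$\xi_\lambda(\delta)=\frac{(1+\delta)^{1+\lambda}-(1+\delta)}{\lambda(1+\lambda)}-\frac{\delta}{1+\lambda},\qquad K(\delta)=\delta-(\alpha-\lambda)\xi_\lambda(\delta),\tag{2}$$

with the usual limit at $\lambda=0$. The choice $\lambda=\alpha$ gives the DPD.

Put $J=\int uu^{\mathrm T}f^{1+\alpha}$ and $\iota=\int uf^{1+\alpha}$. For every $N$, the influence function at the model is $J^{-1}(uf^\alpha-\iota)$; see Maji et al. (2019, Eq. 16).

### 2.2 Maximum bias

For $0<\epsilon<1$, let $\mathcal W_\epsilon$ be the set of bounded functions $w\ge0$ with $\int w=\epsilon$, and put $g_w=(1-\epsilon)f+w$. No common bound is imposed, so $w$ may be arbitrarily concentrated. Let $T(g)$ be the set of global minimizers of $C(g,f_\theta)$ over $\Theta$. For a unit vector $a\in\mathbb R^p$, define

$$\mathrm{MB}_a(\epsilon)=\sup\{a^{\mathrm T}(\theta-\theta_0):\theta\in T(g_w),\ w\in\mathcal W_\epsilon\},\qquad \mathrm{MB}(\epsilon)=\sup_{|a|=1}\mathrm{MB}_a(\epsilon).$$

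Both are taken to be infinite if some $T(g_w)$ is empty. We also write

$$q=a^{\mathrm T}J^{-1}uf^\alpha,\qquad \bar q=\int qf,\qquad q_+=\sup q,\qquad q_-=\sup(-q).$$

The influence function in direction $a$ is $q-\bar q$. It therefore predicts $\mathrm{MB}_a(\epsilon)\approx(q_+-\bar q)\epsilon$, whatever $N$ may be.

## 3 Maximum bias under small contamination

### 3.1 A uniform expansion

We will work under the following conditions.

**Assumption (N)** $N(-1)$ is finite and $K'$ is bounded on $[0,\infty)$.

This covers the DPD, the S-divergences with $0<A<1$, and the GPD with $-1<\lambda<0$.

**Assumptions**

- (A1) The densities $f_\theta$ are uniformly bounded, and $\inf\{C(f,f_\theta):|\theta-\theta_0|\ge r\}>0$ for each $r>0$.
- (A2) On a ball about $\theta_0$, $\log f_\theta(x)$ is twice continuously differentiable in $\theta$, and $|u_\theta|+\|\nabla u_\theta\|\le U$. Here $U\ge1$ is a function such that $f^\alpha e^{c_0U}$ is bounded for some $c_0>0$. Further, $f$ and $u$ are continuous, $\int uf=0$, and $J$ is positive definite.

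These hold for the normal location model with $\Theta=\mathbb R^d$, and for the normal model with unknown mean and covariance on a compact parameter set. They imply $0<q_\pm<\infty$.

**Theorem 1** *Under* (N), (A1) *and* (A2) *there are $\epsilon_0>0$ and $c$ such that, for all $\epsilon<\epsilon_0$ and all $w\in\mathcal W_\epsilon$, the set $T(g_w)$ is nonempty and each of its elements satisfies*

$$\Big|\theta-\theta_0-J^{-1}\Big\{\int K(w/f)f^{1+\alpha}u-\epsilon\iota\Big\}\Big|\le c\epsilon^2.\tag{3}$$

*Consequently,*

$$\mathrm{MB}_a(\epsilon)=\Lambda(\epsilon)-\bar q\epsilon+O(\epsilon^2),\qquad \Lambda(\epsilon)=\sup_{w\in\mathcal W_\epsilon}\int K(w/f)\,qf.\tag{4}$$

The influence function approximation replaces $K(w/f)$ by $w/f$ in (3). Under a continuous model this cannot be done uniformly, because $w/f$ can take any value however small $\epsilon$ is. On a finite sample space $w/f=O(\epsilon)$, and the effects described below do not arise.

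### 3.2 The first-order term

Define

$$k_+=\sup_{\delta>0}\frac{K(\delta)}\delta,\qquad k_-=\sup_{\delta>0}\frac{-K(\delta)}\delta.$$

Since $K'(0)=1$, we always have $k_+\ge1$.

**Theorem 2** *Under* (N), (A1) *and* (A2),

$$\lim_{\epsilon\downarrow0}\frac{\mathrm{MB}_a(\epsilon)}\epsilon=\max(k_+q_+,\,k_-q_-)-\bar q.$$

*For the DPD, $\mathrm{MB}_a(\epsilon)=(q_+-\bar q)\epsilon+O(\epsilon^2)$.*

Thus no $N$ satisfying these assumptions has a smaller slope than the DPD with the same $\alpha$. The slopes agree exactly when $k_+=1$ and $k_-q_-\le q_+$. The first condition fails whenever $K''(0)>0$. The second fails when $K$ becomes too negative at large residuals, so that a concentrated cluster of observations repels the estimate.

### 3.3 The next term

For the next result we need the influence function to have nondegenerate maxima.

- (A3) The function $q$ attains $q_+$ at finitely many points $y_1,\dots,y_k$, and is bounded away from $q_+$ outside each neighbourhood of these points. It is twice continuously differentiable near each $y_j$, and $H_j=-\nabla^2q(y_j)$ is positive definite.

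**Theorem 3** *Assume* (N) *and* (A1)–(A3). *Suppose that $\chi=-K''(0)>0$, that $\sup_{\delta\ge\delta_0}K(\delta)/\delta<1$ for every $\delta_0>0$, and that $k_-q_-<q_+$. Then, as $\epsilon\downarrow0$,*

$$\mathrm{MB}_a(\epsilon)=(q_+-\bar q)\epsilon-\frac{d+2}{d+4}\,\mu_\epsilon\,\epsilon\,\{1+o(1)\},$$

*where*

$$\mu_\epsilon=\left\{\frac{\chi\,q_+\,\Gamma(2+d/2)\,\epsilon}{(2\pi)^{d/2}\sum_jf(y_j)(\det H_j)^{-1/2}}\right\}^{2/(d+2)}.\tag{5}$$

*The expansion is attained by the contamination $w\propto f\,(q-q_++\mu_\epsilon)_+$.*

The conditions on $K$ hold whenever $K$ is increasing and strictly concave with $K''(0)<0$. The gain over the MDPDE is of order $\epsilon^{(d+4)/(d+2)}$, which is $\epsilon^{5/3}$ for univariate data. In every dimension it is larger than the order $\epsilon^2$ at which the second-order influence function enters.

The reason is that a concave $K$ discounts a tall contamination, while a wide one cannot sit at the maximum of $q$. The best compromise is asymptotically a parabolic bump of width $\epsilon^{1/(d+2)}$. The limiting variational problem is the one that yields the kernel of Epanechnikov (1969).

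### 3.4 The kernel-based estimator

The restriction to contaminating densities is immaterial for the estimator itself. Consider a sample of size $n$ made up of $\lfloor\epsilon n\rfloor$ arbitrary points and of independent observations from $f$. Let $\hat g_n$ be the kernel density estimate based on a bounded probability kernel and a bandwidth $\nu_n$, with $\nu_n\to0$ and $n\nu_n^d\to\infty$. Let $\mathrm{MB}_{a,n}(\epsilon)$ be the supremum of $a^{\mathrm T}(\theta-\theta_0)$ over all positions of the arbitrary points and all $\theta\in T(\hat g_n)$.

**Corollary 4** *Under* (N), (A1) *and* (A2) *there are $\epsilon_0>0$ and $c$ such that, for each fixed $\epsilon<\epsilon_0$, we have $|\mathrm{MB}_{a,n}(\epsilon)-\mathrm{MB}_a(\epsilon)|\le c\epsilon^2$ with probability tending to one.*

The difference is of smaller order than both terms in Theorem 3.

## 4 Example: the GPD family under the normal location model

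In this section and the next, $f_\theta$ is the $N_d(\theta,I)$ density, $\Theta=\mathbb R^d$ and $\theta_0=0$. By rotational symmetry, $\mathrm{MB}=\mathrm{MB}_a$ for every $a$. The common gross-error sensitivity of the minimum C-divergence estimators is

$$\gamma=(1+\alpha)^{1+d/2}(e\alpha)^{-1/2}.$$

**Theorem 5** *Under the normal location model, the minimum $\mathrm{GPD}_{\alpha,\lambda}$ functional with $\alpha>0$ and $\lambda>-1$ behaves as follows.*

1. *If $\lambda\ge0$ and $\lambda\ne\alpha$, then $\mathrm{MB}(\epsilon)=\infty$ for every $\epsilon\in(0,1)$.*
2. *If $-\alpha<\lambda<0$, then $\mathrm{MB}(\epsilon)/\epsilon\to\gamma\alpha/|\lambda|>\gamma$ as $\epsilon\downarrow0$.*
3. *If $\lambda=\pm\alpha$, then $\mathrm{MB}(\epsilon)=\gamma\epsilon+O(\epsilon^2)$.*
4. *If $\lambda<-\alpha$, then, with $\chi=\alpha-\lambda$,*

$$\mathrm{MB}(\epsilon)=\gamma\epsilon\Big[1-\frac{d+2}{d+4}\Big\{\sqrt2\,\Gamma\big(2+\tfrac d2\big)\alpha^{d/2}e^{1/(2\alpha)}\chi\epsilon\Big\}^{2/(d+2)}\{1+o(1)\}\Big].\tag{6}$$

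*Expansion* (6) *also holds for the S-divergences with $0<A<1$, with $\chi=1-A$.*

For instance, when $d=1$ and $\alpha=1/2$, the two leading terms in (6) are $1.576\,\epsilon\{1-1.41(\chi\epsilon)^{2/3}\}$.

*Remark 1* Part 1 does not conflict with the breakdown point $1/2$ in Theorem 3 of Maji et al. (2019). Their Assumption (BP) excludes the concentrated contaminations used here. On the basis of a Poisson simulation with distant outliers, they recommend the following values:

- $\alpha=0.2$ with $-0.3\le\lambda\le0$;
- $\alpha=0.3$ with $-0.2\le\lambda\le0.2$;
- $\alpha=0.4$ with $0.2\le\lambda\le0.3$.

Under the normal location model, only those with $\alpha=0.2$ and $\lambda\le-0.2$ match the MDPDE to first order.

*Remark 2* The separation condition in (A1) is a real restriction for the GPD. If $-1<\lambda<\alpha$, then $\xi_\lambda(t-1)\le c_\zeta+\zeta t^{1+\alpha}$ for every $\zeta>0$. For bounded $g$ it follows that

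$$\mathrm{GPD}_{\alpha,\lambda}(g,f_\theta)\le c_\zeta\sup_xf_\theta^\alpha(x)+\zeta\int g^{1+\alpha}.$$

The divergence thus tends to zero as $f_\theta$ flattens out. With an unrestricted normal scale, or an unrestricted Poisson mean, no global minimizer exists unless $g$ belongs to the model.

## 5 Comparison with the MDPDE at all contamination levels

Theorem 3 concerns small $\epsilon$. We now compare entire curves under the normal location model. Write $\mathrm{MB}^{D}$ for the maximum bias of the minimum DPD functional. Write $\mathrm{MB}^{S}$ for that of the minimum S-divergence functional with the same $\alpha$ and with parameter $A$. Define

$$\omega=A^{-1/(1-A)}\left\{\frac{(1+\alpha)(1-A)}{1+\alpha-A}\right\}^{d/2}.$$

**Theorem 6** *Consider the normal location model with $d\ge1$, and let $0<\alpha\le1$ and $0<A<1$.*

1. *If $(1+\alpha)^{d/2}\epsilon/(1-\epsilon)\ge\omega$, then*

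$$\mathrm{MB}^S(\epsilon)\le\Big(\frac{\alpha}{1+\alpha-A}\Big)^{1/2}\mathrm{MB}^D(\epsilon).$$

2. *If $\omega\le\alpha/(2+2\alpha)$, then $\mathrm{MB}^S(\epsilon)<\mathrm{MB}^D(\epsilon)$ for every $\epsilon\in(0,1)$ at which $\mathrm{MB}^D(\epsilon)$ is finite.*

Note that $\omega\to0$ as $A\uparrow1$ for fixed $d$, and also as $d\to\infty$ for fixed $A$. So in every dimension, each MDPDE with $0<\alpha\le1$ is dominated in maximum bias by an estimator with the same influence function. Moreover, every fixed $A\in(0,1)$ achieves this in all sufficiently high dimensions. For the S-Hellinger distance with $\alpha=1/2$ and $A=3/4$, we have $\omega=(256/81)2^{-d/2}$, and the condition holds for all $d\ge9$.

*Remark 3* At the model, the second-order influence function involves $N$ only through $K''(0)$. The GPD with $\lambda=\alpha-\chi$ and the S-divergence with $A=1-\chi$ both have $K''(0)=-\chi$, so their influence functions of the first two orders coincide. Yet for $\alpha\le1$ and small $\chi>0$, the former has breakdown point zero and the latter dominates the MDPDE.

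## 6 Conclusion

For $\alpha>0$, and under the assumptions of Sect. 3, the disparity generating function cannot lower the slope of the maximum bias curve. It can raise that slope, and it can lower the curve at the order $\epsilon^{(d+4)/(d+2)}$. For a normal mean, suitable S-divergences lower the whole curve. The GPD family, for $\lambda>-1$, improves on the DPD at this fractional order only when $\lambda<-\alpha$.

We have not treated generators with $N(-1)=\infty$, or smoothing with a fixed bandwidth. The global comparison uses the Gaussian form of the model, and we do not claim that the condition on $\omega$ is necessary.

## Appendix: Proofs

### A.1 Proof of Theorem 1

*Step 1: properties of $K$.* For $\delta<0$, convexity gives $(1+\delta)|N'(\delta)|\le N(-1)-N(\delta)$. Hence $K$ extends continuously to $-1$. Together with (N), this gives

$$|K(x)|\le c|x|\quad(x\ge-1),\qquad |K'(x)-1|\le c|x|\quad(x\ge-\tfrac12).$$

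It follows that

$$|K(s+v)-K(v)-s|\le c(s^2+|s|v)\qquad(s\ge-1,\ v\ge0).\tag{7}$$

Indeed, for $|s|\le1/2$ we apply the mean value theorem and the second bound. For $|s|>1/2$, the first bound shows that the left side is at most $c(|s|+v)$.

*Step 2: localization.* The derivative of $N(t-1)t^{-1-\alpha}$ is $K(t-1)t^{-2-\alpha}$. Put

$$\kappa=\int_1^\infty K(t-1)t^{-2-\alpha}\,dt,\qquad \phi(t)=N(t-1)-\kappa t^{1+\alpha}.$$

Then $\phi(t)=-t^{1+\alpha}\int_t^\infty K(s-1)s^{-2-\alpha}ds=O(t)$ as $t\to\infty$. Since $t\phi'(t)=K(t-1)+(1+\alpha)\phi(t)$, the derivative $\phi'$ is bounded on $[1,\infty)$. So $\phi$ is uniformly continuous on $[0,\infty)$, and for each $\zeta>0$,

$$|\phi(t)-\phi(t')|\le\zeta+c_\zeta|t-t'|.\tag{8}$$

For a bounded density $g$, we have $C(g,f_\theta)=\kappa\int g^{1+\alpha}+R(g,\theta)$, where $R(g,\theta)=\int\phi(g/f_\theta)f_\theta^{1+\alpha}$. By (8) and (A1),

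$$\sup_\theta|R(g,\theta)-R(f,\theta)|\le c\,(\zeta+c_\zeta\|g-f\|_1).$$

Also $R(f,\theta)-R(f,\theta_0)=C(f,f_\theta)$. Given $r>0$, (A1) therefore shows that $R(g,\theta)>R(g,\theta_0)$ for all $|\theta-\theta_0|\ge r$, once $\|g-f\|_1$ is small enough. This applies to all $g_w$ with $\epsilon$ small, since $\|g_w-f\|_1\le2\epsilon$.

Below, $E$ stands for finitely many functions of the form $cU^je^{jrU}$. By (A2), we can take $r$ so small that $f^\alpha E$ is bounded for each of them. On the ball $|\theta-\theta_0|\le r$, the integrand in (1) is then at most $c(f+g)$ in absolute value. Hence $R(g,\cdot)$ is continuously differentiable there. It attains its global minimum inside the ball, and every minimizer solves (1).

*Step 3: expansion.* Let $\theta\in T(g_w)$, and put

$$\Delta=\theta-\theta_0,\quad\rho=\epsilon+|\Delta|,\quad v=w/f,\quad\ell=\log(f_\theta/f),\quad s=(1-\epsilon)e^{-\ell}-1.$$

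Then $g_w/f_\theta-1=s+ve^{-\ell}$. By (A2), $|\ell|\le|\Delta|U$ and $|\ell-\Delta^{\mathrm T}u|\le|\Delta|^2U$. Therefore

$$|s|\le\rho E,\qquad|s+\epsilon+\Delta^{\mathrm T}u|\le\rho^2E,\qquad|f_\theta^{1+\alpha}u_\theta-f^{1+\alpha}u|\le\rho f^{1+\alpha}E.$$

By (N), we also have $|K(ve^{-\ell})-K(v)|\le\rho vE$. Combining these bounds with (7),

$$\big|K(g_w/f_\theta-1)f_\theta^{1+\alpha}u_\theta-\{K(v)-\epsilon-\Delta^{\mathrm T}u\}f^{1+\alpha}u\big|\le c(\rho^2+\rho v)f.$$

Integrating, and using (1) and $\int vf=\epsilon\le\rho$, we get

$$J\Delta=\int K(v)f^{1+\alpha}u-\epsilon\iota+O(\rho^2).$$

The first two terms on the right are $O(\epsilon)$, and $\rho\to0$ uniformly in $w$ by Step 2. Hence $\rho=O(\epsilon)$, which proves (3). Taking the supremum over $w$ gives (4). □

### A.2 Proof of Theorem 2

Let $L=\max(k_+q_+,k_-q_-)$. Considering the signs of $q(x)$ and $K(\delta)$ shows that $L=\sup_{x,\,\delta>0}q(x)K(\delta)/\delta$. Hence $\Lambda(\epsilon)\le L\epsilon$.

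Given $\zeta>0$, choose $\delta>0$ and a nonempty open set on which $qK(\delta)/\delta>L-\zeta$. For small $\epsilon$, this set has a subset $D$ with $\int_Df=\epsilon/\delta$. The choice $w=\delta f1_D$ gives $\Lambda(\epsilon)\ge(L-\zeta)\epsilon$. For the DPD, $\Lambda(\epsilon)=\sup_w\int qw=q_+\epsilon$ exactly. Both claims now follow from (4). □

### A.3 Proof of Theorem 3

Write $\mu=\mu_\epsilon$ and $P=(q-q_++\mu)_+$. For positive definite $H$ and $j=1,2$,

$$\int\big(\mu-\tfrac12z^{\mathrm T}Hz\big)_+^j\,dz=\frac{(2\pi)^{d/2}\,j!\,\mu^{j+d/2}}{(\det H)^{1/2}\,\Gamma(j+1+d/2)}.$$

By (A3), the continuity of $f$ and the definition (5), it follows that

$$\int fP\sim\chi q_+\epsilon,\qquad\int fP^2\sim\frac4{d+4}\,\chi q_+\mu\epsilon.\tag{9}$$

*Upper bound.* Fix $\zeta\in(0,1)$. Choose $\delta_0>0$ such that $K(v)\le v-(1-\zeta)\chi v^2/2$ on $[0,\delta_0]$, and let $D=\{q\ge(1-\zeta)q_+\}$.

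There is a $\mu_0>0$ such that $q(x)K(v)\le(q_+-\mu_0)v$ whenever $x\notin D$ or $v>\delta_0$. When both factors are positive, this follows from $K(v)\le v$ and $\sup_{\delta\ge\delta_0}K(\delta)/\delta<1$. When both are negative, it follows from $k_-q_-<q_+$. In the remaining cases the product is not positive.

For $x\in D$ and $v\le\delta_0$,

$$qK(v)-(q_+-\mu)v\le Pv-\tfrac12(1-\zeta)^2\chi q_+v^2\le\frac{P^2}{2(1-\zeta)^2\chi q_+}.$$

Once $\mu<\mu_0$, the inequality between the outer terms thus holds for all $x$ and all $v\ge0$. Put $v=w/f$, integrate against $f$, and use (9). This gives

$$\Lambda(\epsilon)\le q_+\epsilon-\mu\epsilon\Big\{1-\frac{2+o(1)}{(d+4)(1-\zeta)^2}\Big\}.$$

*Lower bound.* Take $w=fv$ with $v=\epsilon P/\int fP$. Then $\sup v=O(\mu)$, and $q=q_+-\mu+P$ wherever $v>0$. By Taylor's formula and (9),

$$\begin{aligned}\int fqK(v)&=(q_+-\mu)\epsilon+\int fPv-\frac{\chi q_+}2\{1+o(1)\}\int fv^2\\&=q_+\epsilon-\mu\epsilon\Big\{1-\frac4{d+4}+\frac2{d+4}+o(1)\Big\}.\end{aligned}$$

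The two bounds agree as $\zeta\downarrow0$. Since $\epsilon^2=o(\mu\epsilon)$, Theorem 1 completes the proof. □

### A.4 Proof of Corollary 4

We use the theorem of Devroye (1983): for any density and any probability kernel, the kernel estimate from an independent sample is $L_1$-consistent when $\nu_n\to0$ and $n\nu_n^d\to\infty$.

Let $w$ be $\epsilon$ times the kernel estimate built from the arbitrary points. Then $w\in\mathcal W_\epsilon$, and $\|\hat g_n-g_w\|_1\to0$ in probability, uniformly in the positions of those points. Step 2 of A.1 therefore applies to $\hat g_n$.

The function $K$ is uniformly continuous on $[-1,\infty)$, so it satisfies an inequality of the form (8). Replacing $g_w$ by $\hat g_n$ thus changes the left side of (1) by at most $c(\zeta+c_\zeta\|\hat g_n-g_w\|_1)$ on the ball. With probability tending to one, this is below $\epsilon^2$. Step 3 then yields (3) for every $\theta\in T(\hat g_n)$, which gives the upper bound on $\mathrm{MB}_{a,n}$.

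For the lower bound, choose $w_0\in\mathcal W_\epsilon$ which attains $\Lambda(\epsilon)$ to within $\epsilon^2$. By Devroye's theorem there are configurations of the arbitrary points for which $w\to w_0$ in $L_1$. By (N), the map $w\mapsto\int K(w/f)qf$ is Lipschitz in $L_1$, and the result follows. □

### A.5 Proof of Theorem 5

*Part 1.* Let $w$ be constant, of height $L$, on a ball about a point $y$, and zero elsewhere. Let the ball shrink, so that $L\to\infty$. For $\theta$ in a compact set, the contribution to the divergence from outside the ball stays bounded. Evaluating the contribution of the ball by (2), we obtain

$$\mathrm{GPD}_{\alpha,\lambda}(g_w,f_\theta)/c_L\to f_\theta(y)^{\alpha-\lambda}$$

locally uniformly in $\theta$. Here $c_L=\epsilon L^\lambda/\{\lambda(1+\lambda)\}$ for $\lambda>0$, and $c_L=\epsilon\log L$ for $\lambda=0$.

Fix $M>0$ and a point $\theta'$ with $|\theta'|>M$. Take $y=\theta'$ if $\lambda>\alpha$, and $y=0$ if $\lambda<\alpha$. In either case the limit at $\theta'$ is strictly below its minimum over $|\theta|\le M$. So for large $L$ no minimizer lies in that ball. As $M$ is arbitrary, $\mathrm{MB}(\epsilon)=\infty$.

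*Parts 2–4.* Assumption (A2) holds with $U=c(1+|x|)$. By Fatou's lemma, $C(f,f_\theta)=C(f_{-\theta},f)$ is lower semicontinuous, and its lower limit as $|\theta|\to\infty$ is at least $N(-1)\int f^{1+\alpha}>0$. This gives (A1).

For $a=e_1$, we have $q(x)=(1+\alpha)^{1+d/2}x_1e^{-\alpha|x|^2/2}$, so that $\bar q=0$ and $q_\pm=\gamma$. Assumption (A3) holds with the single point $y_1=e_1/\sqrt\alpha$ and $H_1=\gamma\,\mathrm{diag}(2\alpha,\alpha,\dots,\alpha)$.

For $-1<\lambda<0$, Eq. (2) shows that $K$ is strictly concave, that $K''(0)=\lambda-\alpha$, and that $K(\delta)/\delta$ decreases from $1$ to $-\alpha/|\lambda|$. Thus $k_+=1$ and $k_-=\alpha/|\lambda|$. Part 2 follows from Theorem 2. Part 4, and the statement on S-divergences, follow from Theorem 3.

The case $\lambda=\alpha$ is contained in Theorem 2. If $\lambda=-\alpha$, then $\Lambda(\epsilon)\le\gamma\epsilon$. Equality is approached by concentrating $w$ at the minimizer $-y_1$ of $q$, so (4) applies. □

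### A.6 Proof of Theorem 6

We use the notation

$$\eta=1-A,\quad B=\alpha+\eta,\quad\tau=\frac1{1+\alpha},\quad r=\frac\epsilon{1-\epsilon},\quad\bar r=(1+\alpha)^{d/2}r,$$

$$F_y(s)=e^{-\tau|s|^2/2}+\bar r\,e^{-|s-y|^2/2}.$$

The DPD functional maximizes $\int g_wf_s^\alpha$ over $s$, and the S-divergence functional maximizes $\int g_w^Af_s^B$. Both criteria are positive, continuous and vanish at infinity, so maximizers exist. We need two lemmas.

**Lemma 7**

(a) *If there are $y$ and $s_0$ with $F_y(s)<F_y(s_0)$ for all $|s|<\beta$, then $\sqrt\alpha\,\mathrm{MB}^D(\epsilon)\ge\beta$.*

(b) *If $0\le\beta<1/2$ and $\tau\beta e^{-\tau\beta^2/2}<\bar re^{-1/2}$, then $\sqrt\alpha\,\mathrm{MB}^D(\epsilon)>\beta$. In particular, $\mathrm{MB}^D(\epsilon)>0$.*

*Proof* (a) Let $w$ concentrate at $y/\sqrt\alpha$. The DPD criterion, evaluated at $s/\sqrt\alpha$ and divided by $(1-\epsilon)\int f^{1+\alpha}$, converges uniformly to $F_y(s)$. So for each $\beta'<\beta$, it eventually has no maximizer with $|s|\le\beta'$.

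(b) Choose $\beta'\in(\beta,1/2)$ satisfying the same strict inequality, and let $y=(\beta'+1)e_1$. For $0\le z\le\beta'$, the derivative of $s\mapsto F_y(se_1)$ at $s=\beta'-z$ is

$$\bar re^{-1/2}(1+z)e^{-z-z^2/2}-\tau\beta'e^{-\tau\beta'^2/2}\,(1-z/\beta')\,e^{\tau\beta'z-\tau z^2/2}.$$

We have

$$(1+z)e^{-z-z^2/2}\ge e^{-z^2}\ge e^{-z(1/\beta'-\beta')}\ge(1-z/\beta')e^{\tau\beta'z-\tau z^2/2},$$

so the derivative is positive. Hence $F_y(s)\le F_y(|s|e_1)<F_y(\beta'e_1)$ for $|s|<\beta'$, and (a) applies. □

**Lemma 8** *Let $K(v)=\{(1+v)^A-1\}/A$, and let $v\ge0$ satisfy $\int fv=r$. For every $y\in\mathbb R^d$,*

$$(1+\alpha)^{d/2}\int f\,K(v)\,e^{-\alpha|x-y|^2/2}\,dx\le\bar r\Big(1+\frac{\bar r}{\omega}\,e^{\alpha|y|^2/(2B)}\Big)^{-\eta}.$$

*Proof* We have $K(v)/v=\int_0^1(1+sv)^{-\eta}ds$. The reverse Minkowski inequality with exponent $-\eta$ gives $\{K(v)/v\}^{-1/\eta}\ge1+v/c_A$, where $c_A=A^{-1/\eta}$. Equivalently,

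$$K(v)\le v^A\Big(\frac{c_Av}{c_A+v}\Big)^\eta.$$

Let $\psi=e^{-\alpha|x-y|^2/(2\eta)}$ and $p_y=\int f\psi=(\eta/B)^{d/2}e^{-\alpha|y|^2/(2B)}$. We apply Hölder's inequality, and then Jensen's inequality to the increasing concave function $c_Av/(c_A+v)$. Since $\int f\psi v\le r$, this gives

$$\int fK(v)\psi^\eta\le r^A\Big(\int f\psi\frac{c_Av}{c_A+v}\Big)^\eta\le r\Big(1+\frac r{c_Ap_y}\Big)^{-\eta}.$$

It remains to note that $\omega=c_A(1+\alpha)^{d/2}(\eta/B)^{d/2}$. □

We now prove the theorem.

*Step 1: the criterion.* Write $g_w=(1-\epsilon)f(1+v)$, so that $\int fv=r$. Up to a positive factor, $\int g_w^Af_s^B$ equals

$$G(s)=A^{-1}e^{-AB\tau|s|^2/2}+W(s),\qquad W(s)=(1+\alpha)^{d/2}\int fK(v)\,e^{\eta|x|^2/2-B|x-s|^2/2}dx.$$

The exponent in $W$ equals $B\eta|s|^2/(2\alpha)-\alpha|x-Bs/\alpha|^2/2$. Lemma 8 with $y=Bs/\alpha$ therefore gives

$$W(s)\le\bar r^A\omega^\eta\le\max(\bar r,\omega)\quad\text{for all }s.\tag{10}$$

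*Step 2: reduction to a point mass.* Let $\theta\neq0$ maximize $G$. The function $W$ is a positive mixture of the kernels $e^{-B|x-s|^2/2}$. We use the Jensen minorization familiar from the Gaussian mean-shift algorithm (Carreira-Perpiñán 2007).

Let $y$ be the mean of the probability density proportional to the integrand of $W(\theta)$. Jensen's inequality gives $W(s)\ge me^{-B|s-y|^2/2}$ for all $s$, with equality at $s=\theta$, where $m=W(\theta)e^{B|y-\theta|^2/2}$. Taking $s=y$ and using (10), we get $m\le\max(\bar r,\omega)$. With $\vartheta=\sqrt B\,\theta$ and $y'=\sqrt B\,y$, it follows that

$$\vartheta\ \text{ maximizes }\ A^{-1}e^{-A\tau|s|^2/2}+me^{-|s-y'|^2/2}.\tag{11}$$

The derivative of $z^A/A$ exceeds one on $(0,1)$. Hence, for $|s|<|\vartheta|$,

$$\begin{aligned}0<e^{-\tau|s|^2/2}-e^{-\tau|\vartheta|^2/2}&<A^{-1}\big(e^{-A\tau|s|^2/2}-e^{-A\tau|\vartheta|^2/2}\big)\\&\le m\big(e^{-|\vartheta-y'|^2/2}-e^{-|s-y'|^2/2}\big).\end{aligned}\tag{12}$$

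*Step 3: the case $\bar r\ge\omega$.* Here $m\le\bar r$, so (12) gives $F_{y'}(s)<F_{y'}(\vartheta)$ for all $|s|<|\vartheta|$. By Lemma 7(a), $\sqrt B\,|\theta|\le\sqrt\alpha\,\mathrm{MB}^D(\epsilon)$. This proves part 1. Since $B>\alpha$ and $\mathrm{MB}^D(\epsilon)>0$, it also proves part 2 for these $\epsilon$.

*Step 4: a preliminary bound when $\bar r<\omega\le\alpha\tau/2$.* Now $m\le\omega\le1/4$. Taking $s=0$ in (12) gives $e^{-\tau|\vartheta|^2/2}\ge3/4$. The stationarity condition in (11) gives $\tau|\vartheta|e^{-A\tau|\vartheta|^2/2}\le\omega e^{-1/2}$. Therefore $|\vartheta|\le\alpha h_*$, where $h_*=2/(3\sqrt e)<0.405$.

Put $b=|\theta|$, $h=b/\sqrt\alpha$ and $\beta=\sqrt\alpha\,b=\alpha h$. Since $\beta\le|\vartheta|$,

$$h\le h_*,\qquad\beta\le h_*<\tfrac12,\qquad e^{-\tau\beta^2/2}\ge\tfrac34.\tag{13}$$

*Step 5: the estimating equation.* Let $z=x-\theta$, and let $z_1$ be its component along $\theta$. The stationarity of $G$ in that direction reads

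$$\tau b\,e^{-AB\tau b^2/2}=e^{\eta b^2/2}(1+\alpha)^{d/2}\int fK(v)\,z_1e^{\eta bz_1-\alpha|z|^2/2}dx.$$

Since $z_1\le\alpha^{-1/2}e^{\sqrt\alpha z_1-1}$, completing the square gives, for some point $z^*$,

$$z_1e^{\eta bz_1-\alpha|z|^2/2}\le(e\alpha)^{-1/2}e^{\eta h+\eta^2h^2/2}\,e^{-\alpha|z-z^*|^2/2}.$$

We apply Lemma 8 and substitute $AB=\alpha+\eta(1-\alpha-\eta)$. After moving the excess $AB-\alpha$ to the right side, the total coefficient of $h^2$ in the exponent there is $\eta\tau(2\alpha+\eta)/2\le\eta$. With $t=\bar r/\omega$, we obtain

$$\tau\beta e^{-\tau\beta^2/2}\le\bar re^{-1/2}\Big(\frac{e^{h+h^2}}{1+t}\Big)^\eta.\tag{14}$$

Conditions (13) and (14) are closed conditions on $b$, and they also hold at $b=0$. They therefore hold for $b=\mathrm{MB}^S(\epsilon)$, which is the value we use from now on.

*Step 6: conclusion.* We claim that $e^{h+h^2}<1+t$. Suppose not. Then $h>0$, the exponent $\eta$ in (14) may be replaced by one, and $t/(1+t)\le1-e^{-h-h^2}$. Using (13) and $\bar r\le t\alpha\tau/2$, we get

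$$h\le h_*\,\frac t{1+t}\,e^{h+h^2}\le h_*\big(e^{h+h^2}-1\big).$$

The function $e^{h+h^2}-1$ is convex, vanishes at zero, and is below $0.77$ at $h_*$. So the right side is at most $0.77h$, which is a contradiction.

The claim and (14) give $\tau\beta e^{-\tau\beta^2/2}<\bar re^{-1/2}$. By Lemma 7(b), $\mathrm{MB}^D(\epsilon)>\beta/\sqrt\alpha=\mathrm{MB}^S(\epsilon)$. □
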